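# How Small Can the Between-Within Distance Be? Sharp Rates Against Optimal Matching

Claude

*Autonomous unpublished manuscript*

**Abstract:** The between-within distance $e^{(\alpha)}$ of Székely and Rizzo (2005) is positive for distinct clusters whenever $0<\alpha<2$. We determine how small it can be for two clusters of $n$ points in a fixed dimension $d$, given their Wasserstein distance $W_p$, $1<p\le\infty$. For $d\ge2$ and $1<\alpha<2$, the supremum of $W_p/(e^{(\alpha)})^{1/\alpha}$ has order $n^{(1-1/p)(d-1)/(d+\alpha-2)}$ if $p<(d+\alpha)/2$, and order $n^{(d+1)/(d+\alpha)-1/p}$ if $p>(d+\alpha)/2$. At $p=(d+\alpha)/2$ our bounds differ by a logarithmic factor. The extremal clusters contain many close pairs of points, which conceal an imbalance across empty gaps. For $\alpha\le1$, and for univariate data, such concealment changes the worst case by at most a constant factor.

**Keywords:** Cluster analysis; Energy distance; Optimal matching; Ward's minimum variance method.

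## 1. Introduction

This paper concerns the accuracy with which a cluster distance tells two finite clusters apart. The distance used by Ward (1963) vanishes whenever two centroids coincide. Székely and Rizzo (2005) placed it at the endpoint $\alpha=2$ of a family $e^{(\alpha)}$, and proved that for $0<\alpha<2$ the distance vanishes only when the empirical distributions agree. Their result is qualitative, and treats all these exponents alike.

We give its sharp quantitative form, measuring the difference between clusters by an optimal matching. If one of $n$ points is moved a distance $r$, the $e^{(\alpha)}$-distance between the old and new clusters is $r^\alpha/n$. One might expect that any change requiring some point to move that far is at least as visible, up to a constant. This is true for $\alpha\le1$. For $1<\alpha<2$ and $d\ge2$, the distance can be smaller by a factor of order $n^{d(\alpha-1)/(d+\alpha)}$, and by no more.

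Earlier comparisons with Wasserstein distances concern general distributions. For $\alpha=1$ and distributions in the unit ball, Hertrich, Wald, Altekrüger, and Hagemann (2024) proved $W_1\le C_d\,\mathcal E^{1/(2d+2)}$, where $\mathcal E$ is the unweighted energy distance. See also Vayer and Gribonval (2023), Modeste and Dombry (2024), and Rosenzweig, Slepčev, and Wang (2026). Colasanto, Focardi, Fornasier, and Mattesini (2026) give a sharp inequality in the opposite direction. For finite sets and $\alpha=1$, lower bounds in terms of the separation of the points go back to Alexander (1990) and Ball (1992). Our inequalities are scale invariant and assume nothing about diameter, moments, or separation.

The results are:

- the exact order for $\alpha\le1$ or $d=1$, which serves as a baseline (2.2),
- the main theorem, for $1<\alpha<2$ and $d\ge2$ (2.3),
- two families of clusters that attain its rates (3.2, 3.3).

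The following notation is used. Clusters $A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_n\}$ lie in $\mathbb R^d$, have size $n\ge2$, and may contain repeated points. Put
$$M_p=\min_\pi\sum_{i=1}^n\|a_i-b_{\pi(i)}\|^p,\qquad W_p=(M_p/n)^{1/p},\qquad W_\infty=\min_\pi\max_i\|a_i-b_{\pi(i)}\|,$$
where $\pi$ ranges over permutations. The segments joining matched points are called edges. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $d,\alpha,p$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. Throughout,
$$s=(d+\alpha)/2 .$$

## 2. Resolution of the $e$-distance

### 2.1 Cluster Distance as a Quadratic Form

For clusters of equal size, the between-within distance is
$$e^{(\alpha)}(A,B)=\frac1{2n}\sum_{i,j}\Big(2\|a_i-b_j\|^\alpha-\|a_i-a_j\|^\alpha-\|b_i-b_j\|^\alpha\Big).$$
For $0<\alpha<2$ and a compactly supported finite signed measure $\mu$ of total mass zero, let
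$$Q(\mu)=-\frac12\iint\|x-y\|^\alpha\,d\mu(x)\,d\mu(y)=c_{d,\alpha}\int\frac{|\hat\mu(\xi)|^2}{\|\xi\|^{d+\alpha}}\,d\xi .\tag{1}$$
The second equality, with $c_{d,\alpha}>0$, is equation (19) of Székely and Rizzo (2005). In particular $Q(\delta_x-\delta_y)=\|x-y\|^\alpha$, and
$$Q(\mu)=n\,e^{(\alpha)}(A,B)\quad\text{for}\quad\mu=\sum_i\delta_{a_i}-\sum_i\delta_{b_i}.\tag{2}$$
We study
$$\Gamma_n=\sup_{A\ne B}\frac{W_p(A,B)}{e^{(\alpha)}(A,B)^{1/\alpha}},$$
so that $e^{(\alpha)}\ge(W_p/\Gamma_n)^\alpha$ is the best possible lower bound for $e^{(\alpha)}$ in terms of $W_p$. By continuity, the supremum is unchanged if all $2n$ points are required to be distinct. For Ward's distance it is infinite.

### 2.2 Small Exponents and Univariate Data

**Theorem 1.** *Let $0<\alpha<2$ and $1<p\le\infty$. If $\alpha\le1$ or $d=1$, then*
$$\Gamma_n\asymp n^{\max(1/\alpha-1/p,\;0)}.$$

We prove the lower bound and the univariate case here. The upper bound for $\alpha\le1$ is in the Appendix.

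*Proof.* If $A$ consists of $n$ copies of a point and $B$ is obtained by moving one copy, the ratio is $n^{1/\alpha-1/p}$. If $n$ pairs $(a_i,b_i)$ of length 1 are placed increasingly far apart, the ratio tends to 1.

Now let $d=1$ and $1<\alpha<2$. It suffices to prove $M_\alpha\lesssim Q(\mu)$, because $W_p\le W_\alpha$ for $p\le\alpha$ and $n^{1/p}W_p\le M_\alpha^{1/\alpha}$ for $p\ge\alpha$. With $F(x)=\mu((-\infty,x])$, integration by parts gives
$$Q(\mu)=\|F\|_*^2:=\frac{\alpha(\alpha-1)}2\iint F(x)F(y)|x-y|^{\alpha-2}\,dx\,dy .$$
Let $J$ range over the maximal intervals on which $F$ has a constant nonzero sign. On $J$, the function $|F|$ is the sum of the indicators of those edges of the monotone matching that lie in $J$. The kernel is positive, so $M_\alpha\le\sum_J\|F1_J\|_*^2$.

The norm $[g]$ dual to $\|\cdot\|_*$ is the homogeneous Sobolev norm of order $(\alpha-1)/2$, for which
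$$[g]^2=c_\alpha\iint|g(x)-g(y)|^2|x-y|^{-\alpha}\,dx\,dy.$$
Since the order is less than $1/2$, we have $[1_Jg]\lesssim[g]$ uniformly over intervals (Strichartz 1967). Choose $g_J$ with $\int_JFg_J=\|F1_J\|_*^2=[g_J]^2$, and put $G=\sum_J1_Jg_J$. At most two summands contribute to any difference $G(x)-G(y)$, so $[G]^2\lesssim\sum_J\|F1_J\|_*^2$. Hence
$$\sum_J\|F1_J\|_*^2=\int FG\lesssim\|F\|_*\Big(\sum_J\|F1_J\|_*^2\Big)^{1/2},$$
which proves the claim. □

### 2.3 Exponents Between 1 and 2

**Theorem 2.** *Let $d\ge2$, $1<\alpha<2$, and $1<p\le\infty$.*

*(i) If $p<s$, then $\Gamma_n\asymp n^{(1-1/p)(d-1)/(d+\alpha-2)}$.*

*(ii) If $p>s$, then $\Gamma_n\asymp n^{(d+1)/(d+\alpha)-1/p}$.*

*(iii) If $p=s$, then $n^{(d-1)/(d+\alpha)}\lesssim\Gamma_n\lesssim n^{(d-1)/(d+\alpha)}(\log n)^{1/p}$.*

The lower bounds are constructed in Section 3, and the upper bounds are proved in the Appendix. Case (iii) never occurs when $p$ is an integer or $p=\alpha$. Taking $p=\alpha$ and $p=\infty$ gives the following.

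**Corollary 1.** *For $d\ge2$ and $1<\alpha<2$, the infima over distinct clusters of size $n$ satisfy*
$$\inf\frac{e^{(\alpha)}}{W_\alpha^\alpha}\asymp n^{-\frac{(\alpha-1)(d-1)}{d+\alpha-2}},\qquad \inf\frac{n\,e^{(\alpha)}}{W_\infty^\alpha}\asymp n^{-\frac{d(\alpha-1)}{d+\alpha}}.$$

For $d=1$, both infima stay bounded away from zero by Theorem 1. Table 1 illustrates the difference.

Table 1. Growth Exponent of $\Gamma_n$ for $\alpha=3/2$

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $p=3/2$ | 0 | 2/9 | 4/15 |
| $p=2$ | 1/6 | 5/14 | 2/5 |
| $p=\infty$ | 2/3 | 6/7 | 8/9 |

*Remark 1.* Clusters of sizes $n_1\ne n_2$ can be replicated to a common multiple $n$. This preserves the Wasserstein distance between their empirical distributions, and also the unweighted energy distance $\mathcal E^{(\alpha)}$. Hence $W_p\le\Gamma_n(n\mathcal E^{(\alpha)}/2)^{1/\alpha}$. We do not claim that this is sharp for prescribed unequal sizes.

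## 3. Extremal Examples

Let $d\ge2$ and $1<\alpha<2$. Since $\Gamma_n\ge1$, we may assume that $n$ is large. Each example is a pair of clusters with $Q(\mu)\lesssim n^{1-\alpha}$, so that
$$\Gamma_n\gtrsim n\,W_p(A,B).\tag{3}$$

### 3.1 Alternating Sheets and Random Pairs

Fix a smooth function $\zeta$ with values in $[0,1]$, supported in $(0,1)$, equal to 1 on $[1/4,3/4]$, and satisfying $\zeta(t)=\zeta(1-t)$. Let $Y$ have a smooth density $\psi$ supported in $[0,1]^{d-1}$. For a large odd integer $K$, put $v=1/K$ and let $S_k$ be the distribution of $(kv,Y)$. Define
$$\omega=\sum_{k=0}^K F_kS_k,\qquad F_k=(-1)^k\zeta(kv).$$
The symmetry $k\mapsto K-k$ shows that $\omega$ has total mass zero. We claim that
$$Q(\omega)\lesssim v^{d+\alpha-2}.\tag{4}$$

Write $\hat\omega(t,\xi')=P(t)\hat\psi(\xi')$. By Poisson summation,
$$P(t)=\sum_kF_ke^{-ikvt}=v^{-1}\sum_{j\text{ odd}}\hat\zeta(t+\pi j/v).$$
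For $|t|\le\pi/(2v)$, the rapid decay of $\hat\zeta$ and its derivative, together with $P(0)=0$, gives $|P(t)|\lesssim v^d\min(1,|t|)$. This range contributes $O(v^{2d})$ to (1). In the remaining range use $\|\xi\|\ge|t|$. The integral of $|P|^2$ over a period of length $2\pi/v$ is $O(v^{-2})$, and summing over periods proves (4).

To pass to finite clusters, let $\gamma:[0,1]\to\mathbb R^d$ be a bounded random path with speed at most $\lambda$. Take independent copies $\gamma_1,\dots,\gamma_N$, and call
$$\sum_{i=1}^N\big(\delta_{\gamma_i(i/N)}-\delta_{\gamma_i((i-1)/N)}\big)$$
an *$N$-chain along $\gamma$*. Its expectation telescopes to the distribution of $\gamma(1)$ minus that of $\gamma(0)$. The values of $Q$ on its $N$ pairs sum to at most $\lambda^\alpha N^{1-\alpha}$. Retaining each pair independently with probability $q$ multiplies the expectation by $q$.

Suppose that $\mu$ is a sum of independent pairs $\eta_i$ of this kind, some possibly deterministic or absent. Since $Q$ is a nonnegative quadratic form,
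$$E[Q(\mu)]\le Q(E[\mu])+\sum_iE[Q(\eta_i)].\tag{5}$$
We fix an outcome with $Q(\mu)\le E[Q(\mu)]$, and assign the points with positive sign to $A$ and those with negative sign to $B$. To reach size $n$, we add copies of one existing point to both clusters.

### 3.2 Many Parallel Gaps

Choose $K\asymp n^{(\alpha-1)/(d+\alpha-2)}$, and put $J=\lfloor(n-1)/(4K)\rfloor$ and $N=KJ\asymp n$. Let $u_1,u_2$ be the first two coordinate vectors. Form $\mu$ from $\delta_0-\delta_{u_1}$ and the following independent chains, all along straight segments:

- an $N$-chain from $0$ to $(0,Y)$,
- an $N$-chain from $(1,Y)$ to $u_1$,
- for each $0\le k<K$, two $J$-chains from $(kv,Y)$ to $((k+1)v,Y)$, with pairs retained with probability $(1-F_k)/2$.

There are at most $4N+1\le n$ pairs, and
$$E[\mu]=S_0-S_K+\sum_{k<K}(1-F_k)(S_{k+1}-S_k)=\sum_{k<K}F_k(S_k-S_{k+1}).$$
This is $\omega$ minus a translate of $\omega$. The deterministic pair $\delta_0-\delta_{u_1}$ has no variance and can be omitted from the last sum in (5). Therefore
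$$Q(\mu)\lesssim v^{d+\alpha-2}+N^{1-\alpha}\lesssim n^{1-\alpha}.$$

If $k$ is even and $kv\in[1/4,3/4]$, then $F_k=1$. The slab $kv<x_1<(k+1)v$ is then empty, and the half-space $x_1\le kv$ contains one more point of $A$ than of $B$. Every matching must cross each of these slabs, whose number has order $1/v$. An edge crossing $j$ of them costs at least $(jv)^p\ge jv^p$. Thus $M_p\gtrsim v^{p-1}$ for finite $p$, and (3) gives
$$\Gamma_n\gtrsim(nv)^{1-1/p}\asymp n^{(1-1/p)(d-1)/(d+\alpha-2)}.$$

### 3.3 One Folded Gap

Now choose $K\asymp n^{(\alpha-1)/(d+\alpha)}$ and $N=\lfloor(n-1)/2\rfloor$. Put $Z=\sum_{k\text{ even}}\zeta(kv)\asymp1/v$, and let $z_+=-u_2$ and $z_-=2u_2$.

Select an even $k$ with probability $\zeta(kv)/Z$, and let $\gamma_+$ be the polygonal path through $z_+$, $z_++kvu_1$, and $(kv,Y)$, traversed at constant speed. Define $\gamma_-$ in the same way from $z_-$ and an odd $k$. With independent $N$-chains $\eta_\pm$ along these paths, set
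$$\mu=\delta_{z_+}-\delta_{z_-}+\eta_+-\eta_-.$$
Then $E[\mu]=\omega/Z$. As before, $Q(\mu)\lesssim v^{d+\alpha}+N^{1-\alpha}\lesssim n^{1-\alpha}$.

A point on a path $\gamma_+$ either has $x_2=-1$, or has $x_2\le1$ and $x_1$ an even multiple of $v$. A point on a path $\gamma_-$ either has $x_2=2$, or has $x_2\ge0$ and $x_1$ an odd multiple of $v$. The two families of paths are therefore at distance at least $v$. The first carries one more point of $A$ than of $B$, so every matching has an edge of length at least $v$. By (3),
$$\Gamma_n\gtrsim n^{1-1/p}v\asymp n^{(d+1)/(d+\alpha)-1/p}.$$
This completes the lower bounds in Theorem 2.

## 4. Summary

For clusters of equal size in fixed dimension, we have found the growth exponent of $\Gamma_n$ for all $0<\alpha<2$ and $1<p\le\infty$. The bounds agree up to constants, except in Theorem 2(iii), where we have not decided whether a logarithm is needed.

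Although positivity of the cluster distance fails only at $\alpha=2$, its multivariate worst case changes at $\alpha=1$. The reason is that $N$ pairs of length $1/N$ have individual $Q$-values summing to $N^{1-\alpha}$. For $\alpha>1$ they can spread out an excess point at negligible cost. Thus $\alpha=1$, which Székely and Rizzo (2005) chose for its simplicity, is the largest exponent for which $n\,e^{(\alpha)}\gtrsim W_\infty^\alpha$ holds when $d\ge2$. These conclusions concern the distance itself. We do not assert that agglomeration from singletons produces the extremal pairs.

## APPENDIX

**Notation and Definitions.** Let $A\ne B$, let $\mu$ be as in (2), and write $Q=Q(\mu)$ and $\langle\mu,g\rangle=\int g\,d\mu$. Closed balls are denoted $\mathbb B(x,r)$. For smooth compactly supported $g$, put $\|g\|_s^2=\int|\hat g(\xi)|^2\|\xi\|^{2s}d\xi$. By (1) and the Cauchy–Schwarz inequality,
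$$|\langle\mu,g\rangle|\lesssim Q^{1/2}\|g\|_s.\tag{6}$$
Suppose that the support of $g$ has volume at most $V$, and that its derivatives of order $k\le d+1$ are $O(hv^{-k})$. Plancherel's theorem then gives
$$\|g\|_s^2\lesssim h^2Vv^{-2s}.\tag{7}$$

Let $U_0,U_1,\dots$ be independent and uniform on the unit ball, and let $\varphi_v$ be the density of $v\sum_{k\ge0}2^{-k}U_k$. The characteristic function of $U_0$ is $O((1+\|\xi\|)^{-(d+1)/2})$, by the usual Bessel estimate. Hence $\varphi_v$ is smooth. It is even and supported in $\mathbb B(0,2v)$.

A *fractional matching* assigns nonnegative weights to pairs $(a_i,b_j)$, with total weight at most 1 at each point. We use two standard integrality facts (Schrijver 2003). A bipartite fractional matching is a convex combination of matchings. A minimum cost flow problem with integer supplies and finite optimum has an integer optimal flow.

**Lemma 1.** *For two clusters of size $m$ and any nonnegative cost, let $c_*$ be the least cost of a perfect matching. A fractional matching of total weight at least $m-\theta$ costs at least $(1-\theta)c_*$.*

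*Proof.* In the convex combination, the matchings that are not perfect have total coefficient at most $\theta$. □

The next construction is a smooth form of the dyadic transport argument (see Weed and Bach 2019). Successive convolutions are used in the same way by Zighem (2026).

**Lemma 2.** *Let $P$ and $P'$ give weight at most 1 to each point of $A$ and $B$, respectively, and put $\Delta(v)=\|(P-P')*\varphi_v\|_{L^1}$. For any $w>0$, a fractional matching with marginals at most $P,P'$ can be built in stages $v=w,2w,4w,\dots$ so that:*

*(i) the mass left unpaired after stage $v$ is $\Delta(v)$;*

*(ii) pairs formed at stage $v$ have length at most $4v$.*

*In particular, the pairs formed at stage $2v$ have total weight at most $\Delta(v)$.*

*Proof.* At stage $w$, spread the mass of each point $x$ with density $\varphi_w(\cdot-x)$. At each position, pair mass from $P$ with mass from $P'$, in any order, until one is exhausted. At stage $2v$, displace the unpaired mass by an independent copy of $2vU_0$, and pair again.

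After stage $v$, the two unpaired densities have product zero and difference $(P-P')*\varphi_v$. Every element of mass is within $2v$ of its origin. Recording the origins of paired mass gives the fractional matching. □

**PROOF OF THEOREM 1 FOR $\alpha\le1$.** Apply Lemma 2 with unit weights. The density $\varphi_v$ has the uniform density on $\mathbb B(0,v)$ as a convolution factor, and $\mu$ takes integer values. Thus
$$\Delta(v)\lesssim v^{-d}\int|\mu(\mathbb B(x,v))|\,dx\le v^{-d}\int\mu(\mathbb B(x,v))^2dx\lesssim v^d\int\frac{|\hat\mu(\xi)|^2\,d\xi}{(1+v\|\xi\|)^{d+1}}\lesssim\frac Q{v^\alpha}.$$
Stop at the first stage with $\Delta(v)\le1/2$. For $1<p<\infty$, Lemma 1 gives
$$M_p\lesssim nw^p+\sum_{v\lesssim Q^{1/\alpha}}v^{p-\alpha}Q\lesssim nw^p+Q^{p/\alpha}.$$
Let $w\to0$ and use (2). The case $p=\infty$ follows from $W_\infty\le M_2^{1/2}$. □

For Theorem 2 we first bound the length of a shortest matching. The proof refines a dual solution one scale at a time, in the spirit of cost scaling (Goldberg and Tarjan 1990). Integrality ensures that each refinement is needed in only a few places.

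**Lemma 3.** *If $1<\alpha<2$, then $M_1\lesssim n^{1-1/\alpha}Q^{1/\alpha}$.*

*Proof.* It suffices to show $M_1\lesssim n+Q$ and apply this after rescaling to $Q=n$. Put $\varepsilon_j=c\,2^{-j(\alpha-1)/(4d)}$, with $c$ chosen so that $\sum_{j\ge1}\varepsilon_j=1/20$.

By Kantorovich duality there is a bounded 1-Lipschitz function $f$ with $\langle\mu,f\rangle=M_1$. Choose $J\ge1$ with $|f|\le2^J$, and start from $f_J=f$ and $g_J=0$. For $j=J,\dots,0$ we maintain functions $f_j,g_j$ with a common Lipschitz bound $L\le2$, such that $|f_j-g_j|\le2^j$ and $g_j$ is smooth and compactly supported.

To pass from $j$ to $j-1$, write $f,g,\varepsilon$ for $f_j,g_j,\varepsilon_j$, and let $D=2^j$. Maximize $\langle\mu,h\rangle$ over functions on $A\cup B$ satisfying
$$h(x)-h(y)\le(L+\varepsilon)\|x-y\|,\qquad|h-g|\le D/4.$$
This program is feasible and bounded. It is dual to a minimum cost flow problem with supplies $\mu$ and one additional node. An integer optimal flow gives a finite list of arcs $(x,y)$ and an integer-valued measure $\tau$ such that
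$$\mu=\sum_{(x,y)}(\delta_x-\delta_y)+\tau.$$
By complementary slackness, $h(x)-h(y)=(L+\varepsilon)\|x-y\|$ on each arc, and $h-g=(D/4)\operatorname{sign}\tau$ on the support $S$ of $\tau$. If $\lambda$ is the total length of the arcs, then
$$\varepsilon\lambda+\tfrac D4|S|\le\langle\mu,h-g\rangle\le5M_1.\tag{8}$$

Extend $h$ to $\mathbb R^d$ with the same Lipschitz bound, and truncate it to lie between $g-D/4$ and $g+D/4$. Let $\chi(x)=\max(0,1-\varepsilon^2\operatorname{dist}(x,S)/D)$, with $\chi=0$ if $S$ is empty. Define
$$f_{j-1}=\chi f+(1-\chi)h,\qquad g_{j-1}=\big(\chi f+(1-\chi)g\big)*\varphi_{D/32}.$$
Since $|f-h|\le2D$ and $|f-g|\le D$, both functions are $(L+3\varepsilon)$-Lipschitz. The common bound therefore never exceeds $1+3/20$. Also $|f_{j-1}-g_{j-1}|\le D/4+D/8\le D/2$.

The difference $f-f_{j-1}=(1-\chi)(f-h)$ vanishes on $S$. On each arc we have $(f-h)(x)\le(f-h)(y)$ and $|\chi(x)-\chi(y)|\le\varepsilon^2\|x-y\|/D$. By (8),
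$$\langle\mu,f_j-f_{j-1}\rangle\le2\varepsilon^2\lambda\le10\varepsilon M_1.$$
Summing over $j$ gives $\langle\mu,f_0\rangle\ge M_1/2$.

Finally, $g_{j-1}=g*\varphi_{D/32}+G$, where $G=(\chi(f-g))*\varphi_{D/32}$. By (8), the support of $G$ has volume $O((M_1/D)(D/\varepsilon^2)^d)$. Hence (7) gives
$$\|G\|_s^2\lesssim M_1D^{1-\alpha}\varepsilon^{-2d}\lesssim M_1\,2^{-j(\alpha-1)/2}.$$
Convolution with a probability density does not increase $\|\cdot\|_s$, so $\|g_0\|_s\lesssim M_1^{1/2}$. Since $|f_0-g_0|\le1$, inequality (6) yields $M_1/2\le2n+C(QM_1)^{1/2}$. Thus $M_1\lesssim n+Q$. □

The next lemma uses this length bound to confine the problem to a set of small volume.

**Lemma 4.** *Let $1<p<\infty$, $w>0$, and $c(l)=l^p+w^{p-1}l$. Define*
$$\Lambda=w^{1-p}\min_\pi\sum_ic(\|a_i-b_{\pi(i)}\|),\qquad H=(Q\Lambda^d)^{1/2}.$$
*There is a constant $C_0\ge1$, depending only on $d,\alpha,p$, such that*
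$$w^{p-1}\Lambda\le C_0w^{p-1}M_1+C_0H\sum_vv^{p-s},\tag{9}$$
*where the sum is over $v\in\{w,2w,4w,\dots\}$ with $v^s\le C_0H$.*

*Proof.* Label the points so that the edges $(a_i,b_i)$, of lengths $l_i$, are optimal for $c$. Let $m$ be the measure that spreads mass $w^{1-p}c(l_i)$ uniformly along edge $i$. It has total mass $\Lambda$ and dominates the length measure of the edges.

*Choice of balls.* Fix a small constant $\beta>0$. For each $x$ on an edge of positive length, let $R(x)$ be the largest $R$ with $m(\mathbb B(x,R))\ge\beta R$. By the Vitali covering lemma, there are disjoint balls $\mathbb B(x_j,4R_j)$, with $R_j=R(x_j)$, whose fivefold enlargements cover these edges. Maximality of the radii gives
$$\beta\sum_jR_j\le\Lambda\le20\beta\sum_jR_j.\tag{10}$$
Choose smooth functions $0\le\chi_j\le1$, equal to 1 on $\mathbb B(x_j,2R_j)$ and supported in $\mathbb B(x_j,3R_j)$, whose derivatives of order $k$ are $O(R_j^{-k})$. Put $\Delta_j(v)=\|(\chi_j\mu)*\varphi_v\|_{L^1}$. For any points $a,b$,
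$$\|\chi_j(a)\varphi_v(\cdot-a)-\chi_j(b)\varphi_v(\cdot-b)\|_{L^1}\lesssim\min\Big(1,\frac{\|a-b\|}{\min(R_j,v)}\Big).\tag{11}$$

Let $I_j$ index the edges meeting $\mathbb B(x_j,3R_j)$, including those of length zero. Since $m(\mathbb B(x_j,4R_j))\le4\beta R_j<R_j$, they all lie in $\mathbb B(x_j,4R_j)$. Their total length is at most $4\beta R_j$, and their total cost $c_j$ is at most $4\beta R_jw^{p-1}$. For small enough $\beta$ it follows, using (11), that
$$\sum_{i\in I_j}|\chi_j(a_i)-\chi_j(b_i)|\le\tfrac1{16},\qquad\Delta_j(v)\le\tfrac1{16}\quad\text{for }v\ge R_j.\tag{12}$$

*Local lower bound.* Apply Lemma 2 with weights $\chi_j$, and stop at the first stage with $\Delta_j(v)\le1/16$. Let $N_j$ be the $c$-cost of the resulting fractional matching. Add to it each edge $i\in I_j$ with weight $1-\max(\chi_j(a_i),\chi_j(b_i))$.

By (12), this gives a fractional matching on the endpoints of $I_j$ of total weight at least $|I_j|-1/8$. Edges meeting $\mathbb B(x_j,R_j)$ are added with weight zero, so its cost is at most $N_j+c_j-\beta R_jw^{p-1}$. The edges of $I_j$ are optimal for their endpoints, so Lemma 1 bounds the same cost below by $7c_j/8$. Therefore
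$$N_j\ge\tfrac12\beta R_jw^{p-1}.\tag{13}$$

*Local upper bound.* Fix a matching of total length $M_1$, and let $T_j$ be its length inside $\mathbb B(x_j,4R_j)$. Then $\sum_jT_j\le M_1$.

We use the freedom of order at stage $w$ of Lemma 2. For each edge $(a,b)$ of this matching, first pair the common part of the two densities in (11), with $v=w$. This part is nonzero only if both endpoints are in the support of $\chi_j$ and $\|a-b\|\le4w$. These pairs therefore cost $O(w^{p-1}T_j)$.

Put $r=\min(R_j,w)$. An edge of length $l$ with an endpoint in the support of $\chi_j$ contributes at least $\min(l,r)$ to $T_j$. By (11), the remaining mass is $O(T_j/r)$. Any further pair formed at stage $w$ has length $O(r)$, and so has cost $O(w^{p-1}r)$ per unit weight. Including the later stages, we obtain
$$N_j\lesssim w^{p-1}T_j+\sum_{v:\,\Delta_j(v)>1/16}v^p\Delta_j(v).\tag{14}$$

*Summation.* By (12), only scales $v<R_j$ occur in (14). Fix $v$, let $h_j$ be the sign of $(\chi_j\mu)*\varphi_v$, and put
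$$G=\sum_{j:\,R_j>v}\chi_j\,(h_j*\varphi_v).$$
The summands have disjoint supports, of total volume $O(\Lambda^d)$ by (10). Their derivatives of order $k$ are $O(v^{-k})$. By (6) and (7),
$$\sum_{j:\,R_j>v}\Delta_j(v)=\langle\mu,G\rangle\lesssim Hv^{-s}.$$
In particular, a scale can occur in (14) only if $v^s\lesssim H$. Summing (13) and (14) over $j$ and using (10) proves (9). □

**PROOF OF THEOREM 2.** Only the upper bounds remain. Rescale the clusters so that $Q=n^{1-\alpha}$. The ratio defining $\Gamma_n$ is then $nW_p$, and Lemma 3 gives $M_1\lesssim1$. Put
$$u=Q^{1/(2s)}=n^{-(\alpha-1)/(d+\alpha)}.$$

Let $p$ be finite. The quantity $\Lambda$ of Lemma 4 is continuous in $w$. It tends to $\infty$ as $w\to0$ and to $M_1$ as $w\to\infty$. Choose $w$ with $\Lambda=2C_0M_1$. Since $d\ge2$,
$$H\lesssim u^sM_1^{d/2}\lesssim u^sM_1\lesssim u^s.$$
We have $M_p\le w^{p-1}\Lambda\lesssim w^{p-1}$. Absorbing the first term on the right of (9) and dividing by $M_1$ gives
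$$M_p\lesssim w^{p-1}\lesssim u^s\sum_{w\le v\lesssim u}v^{p-s},\tag{15}$$
where $v$ runs through $w,2w,4w,\dots$.

If $p<s$, the sum is $O(w^{p-s})$. Hence $w^{s-1}\lesssim u^s$, that is, $w\lesssim n^{-(\alpha-1)/(d+\alpha-2)}$. Then $nW_p\lesssim(nw)^{1-1/p}$, which proves (i).

If $s<p<\infty$, the sum is $O(u^{p-s})$. Hence $M_p\lesssim u^p$ and $nW_p\lesssim n^{1-1/p}u$. Also $W_\infty\le M_{s+1}^{1/(s+1)}\lesssim u$. This proves (ii).

If $p=s$, either $w^{p-1}\le u^p$, or the sum in (15) has $O(\log n)$ terms. In both cases $M_p\lesssim u^p\log n$, which proves (iii). □
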